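# "Sail Fast, Then Wait" as a Dominant Strategy in First-come, First-served Port Queues: A Short Proof of Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitadai et al. explain the shipping practice "Sail Fast, Then Wait" (SFTW) with a queueing game in which each vessel privately knows its earliest feasible arrival time. The port is initially empty, serves one vessel at a time in order of arrival, and spends the same time on each. Vessels care only about berthing early. Their main theorem states that, when the prior has an almost everywhere positive density, arriving as early as possible is the unique symmetric Bayesian Nash equilibrium, up to null sets. We give a short, self-contained proof that also removes the symmetry restriction. It uses two facts: delay never brings berthing forward, and it always postpones berthing for the vessel with the smallest feasible arrival time. The same comparison yields the pure equilibria under complete information and, with at least two vessels, extends uniqueness to a port with a known initial backlog.

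**Keywords:** Queueing games · Dominant strategies · Port congestion · Bayesian Nash equilibrium

## 1 Introduction

Between 2022 and 2024, dry bulk carriers calling at Port Hedland waited offshore for about 100 hours on average [1]. A ship that hurries across an ocean and then spends days at anchor is following the pattern known as "Sail Fast, Then Wait" (SFTW). The pattern is commonly associated with First-Come, First-Served (FCFS) berthing and with contracts that reward dispatch [2].

Kitadai et al. [1] gave SFTW a game-theoretic explanation. Each vessel in their model has a private type, its earliest feasible arrival time, and may choose any arrival time from then on. Their main result, Theorem 4.6 of [1], is that arriving exactly at one's type is the unique symmetric Bayesian Nash equilibrium.

Their proof is organised around the service order. It derives a formula for waiting times by induction, compares expected service positions by summing over pairs of tie-breaking outcomes, and then looks for a rival whom a delaying vessel could overtake. The last step is delicate, because that rival may be delaying too.

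This paper shows that no overtaking is needed. The vessel with the smallest type finds the berth empty if it hurries, whatever the others do, so any delay hurts it. Under a positive prior density, almost every type has a chance of being the smallest. Since hurrying never hurts, the theorem follows.

We make three contributions, all in the single-berth model of [1].

1. **A Short Proof:** We prove the main theorem of [1] from one chain of inequalities. The entire argument consists of Equation (2), Lemma 4.1 and the proof of Theorem 4.4.
2. **Uniqueness without Symmetry:** Under the same hypotheses, an initially empty port and an almost everywhere positive prior density, the argument excludes asymmetric equilibria as well. Uniqueness is up to null sets, as in [1].
3. **Complete Information and Backlogs:** The equality case of the chain recovers the pure Nash equilibria found in [1] for an empty port. It also covers a known backlog, under which Bayesian uniqueness persists if there are at least two vessels.

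Section 2 discusses earlier work and Section 3 sets out the game. Section 4 contains the results and the full proof of the main theorem. Sections 5 and 6 discuss and conclude. The appendices prove the supplementary results.

## 2 Literature Review

The choice of when to join a queue was studied by Vickrey [3] for a fluid bottleneck and by Glazer and Hassin [4] for discrete customers. Later work includes the concert queueing game [5], and Haviv and Ravner [6] survey the field. In those models waiting is costly in itself, so an early arrival involves a trade-off. In the game of [1] only the berthing time matters, which is why a dominance argument is available.

The queueing facts we use are classical. Equation (1) below is Lindley's recursion [7], written for departure times. That entering a FCFS queue later cannot lead to leaving it earlier is the familiar first-in, first-out property, which also underlies models of flows over time [8]. Lemma 4.1 is a version of it that accommodates ties.

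The game-theoretic principle is also standard: a weakly dominant action is the only best response when the states in which it is strictly better have positive probability. Weak dominance alone does not give uniqueness. The second-price auction, for example, has many equilibria, although Blume and Heidhues [9] show that, with three or more bidders and independent private values, an effective reserve price leaves only one.

The closest work is [1], which supplies the model and both equilibrium statements, and we know of no other proof of its main theorem. Its Appendix E already obtains existence by integrating a pointwise comparison, and we keep that step. Its Appendix D notes, under complete information, that the first vessel has no reason to delay. What we add is the use of that observation to prove Bayesian uniqueness, together with a direct proof of the pointwise comparison. No result of [1] is assumed.

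## 3 Model

The vessels are $N=\{1,\dots,n\}$. Vessel $i$ has a type $t_i\in T=[0,\infty)$ and chooses an arrival time $s_i\ge t_i$. Choices are simultaneous, and we call the other vessels the *rivals* of $i$.

A single berth is available from time $\beta\ge0$. The model of [1] has an empty port, $\beta=0$, and a positive $\beta$ represents a commonly known backlog. Each service takes $\gamma>0$ units of time. Vessels are served in order of arrival, ties are broken uniformly at random, and the available berth is never idle while a vessel waits.

A vessel *berths* when its service starts. Let $B_i(s)$ be the berthing time of vessel $i$ under the profile $s$, averaged over tie-breaking. In the notation of [1], $B_i(s)=s_i+\mathbb E[w_i(s)]$. The two preference assumptions of [1] say that, for each type of vessel $i$, the utility $u_i(s)$ is a strictly decreasing function of $B_i(s)$.

Fix $i$ and list its rivals' arrival times as $a_1\le\dots\le a_{n-1}$. With $i$ absent, the port finishes the first $k$ rivals at time $D_k$, where

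$$
D_0=\beta,\qquad D_k=\max\{a_k,D_{k-1}\}+\gamma. \tag{1}
$$

In particular, $D_k$ increases with $k$. If $i$ arrives at time $x$ and has exactly $k$ rivals ahead of it, those rivals arrived at $a_1,\dots,a_k$ and are unaffected by anyone behind them. Hence $i$ berths at

$$
\max\{x,D_k\}. \tag{2}
$$

## 4 Equilibrium Analysis

### 4.1 Complete Information Game

We begin by comparing a delayed arrival with the earliest one, for fixed arrival times of the rivals. Let $m$ be the number of rivals arriving at or before $t_i$, and put $d_i=D_m$. Thus $d_i$ is the time at which the port would finish with those rivals.

**Lemma 4.1.** For every $s_{-i}$ and every $s_i>t_i$,

$$
B_i(t_i,s_{-i})\;\le\;\max\{t_i,d_i\}\;\le\;\max\{s_i,d_i\}\;\le\;B_i(s_i,s_{-i}). \tag{3}
$$

*Proof.* However ties are broken, vessel $i$ has at most $m$ rivals ahead of it when it arrives at $t_i$, and at least $m$ when it arrives at $s_i$. By (2), it berths no later than $\max\{t_i,D_m\}$ in the first case and no earlier than $\max\{s_i,D_m\}$ in the second. Averaging over tie-breaking gives (3). ∎

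Arriving at $t_i$ is therefore a best response to every $s_{-i}$. This is all that the main theorem needs, and the reader may go directly to Section 4.2.

To find all equilibria under complete information, we determine when a delay is harmless.

**Lemma 4.2.** Let $s_i>t_i$. Then $B_i(s_i,s_{-i})=B_i(t_i,s_{-i})$ if and only if

- (a) no rival arrives in $[t_i,s_i]$, and
- (b) $s_i\le d_i$.

In words, the vessel must keep its place in the queue and must not leave the berth waiting. Appendix A contains the proof.

**Theorem 4.3.** Let $\beta\ge0$, and let the types be commonly known and labelled so that $t_1\le\dots\le t_n$. Put $t_0=-\infty$ and $t_{n+1}=\infty$. For a feasible profile $s$, define

$$
\theta_1=\beta,\qquad \theta_{i+1}=\max\{s_i,\theta_i\}+\gamma .
$$

Then $s$ is a pure-strategy Nash equilibrium if and only if, for every $i$, either $s_i=t_i$ or

$$
t_{i-1}<t_i<s_i<t_{i+1}\quad\text{and}\quad s_i\le\theta_i. \tag{4}
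$$

The proof, in Appendix B, rewrites conditions (a) and (b) in terms of types.

For $\beta=0$, condition (4) cannot hold for $i=1$, and the recursion gives $\theta_i=\max_{k<i}\{s_k+(i-k)\gamma\}$ for $i\ge2$. This is exactly Theorem 4.5 of [1] without a backlog. With a backlog, the maximum also contains the term $\beta+(i-1)\gamma$, which is absent from the formula displayed in [1], and the first vessel may be able to delay.

### 4.2 Incomplete Information Game

Now each vessel observes only its own type, and labels no longer indicate the order of types. As in [1], the type profile is drawn from a common prior $P$ on $T^n$ whose density is positive Lebesgue-almost everywhere. Thus $P$ and Lebesgue measure have the same null sets.

A strategy is a map $\pi_i:T\to T$ with $\pi_i(x)\ge x$. Strategies and utilities are Borel measurable. A profile $\pi$ is a *Bayesian Nash equilibrium* if no vessel $i$ has a strategy $\pi_i'$ with

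$$
\int_{T^n}\Bigl[u_i\bigl(\pi_i'(t_i),\pi_{-i}(t_{-i})\bigr)-u_i\bigl(\pi_i(t_i),\pi_{-i}(t_{-i})\bigr)\Bigr]\,dP(t)>0 .
$$

This is the definition in [1] whenever expected utilities are finite. Using a single integral avoids a vacuous comparison of $-\infty$ with $-\infty$ when they are not. Changes on null sets do not affect the definition, so uniqueness can only hold almost everywhere.

**Theorem 4.4 (Main theorem).** Let $\beta=0$, and let the prior have an almost everywhere positive density. The profile $\pi_i^*(x)=x$, $i\in N$, is a Bayesian Nash equilibrium. Every Bayesian Nash equilibrium, symmetric or not, agrees with it almost everywhere.

*Proof.* For a profile $\pi$ and a vessel $i$, let

$$
\Delta_i(t)=u_i\bigl(t_i,\pi_{-i}(t_{-i})\bigr)-u_i\bigl(\pi_i(t_i),\pi_{-i}(t_{-i})\bigr)
$$

be the gain from switching to the earliest arrival. By Lemma 4.1, $\Delta_i\ge0$ everywhere. Taking $\pi_{-i}=\pi_{-i}^*$ shows that $\pi^*$ is an equilibrium.

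Now let $\pi$ be any equilibrium. Then $\int\Delta_i\,dP\le0$, so $\Delta_i=0$ almost everywhere. Put

$$
L=\{x\in T:\pi_i(x)>x\},\qquad A=\{t\in T^n: t_i\in L\text{ and }t_j>t_i\text{ for all }j\ne i\}.
$$

On $A$, no rival can arrive by time $t_i$. Hence $d_i=0$, the middle inequality of (3) is the strict inequality $t_i<\pi_i(t_i)$, and $\Delta_i>0$. So $A$ is null. But the section of $A$ over each $x\in L$ is $(x,\infty)^{n-1}$, which has positive measure (if $n=1$, simply $A=L$). By Tonelli's theorem, $L$ is null. ∎

Theorem 4.4 contains Theorem 4.6 of [1]. With a backlog, even the first vessel may have to wait, but competition still excludes delay.

**Corollary 4.5.** If $n\ge2$ and the prior has an almost everywhere positive density, the conclusions of Theorem 4.4 hold for every $\beta\ge0$.

Appendix C deduces this from Theorem 4.3. The condition $n\ge2$ is needed, since a lone vessel with $t_1<\beta$ is indifferent among all arrival times in $[t_1,\beta]$.

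### 4.3 Illustrative Example

Take $\beta=0$, $\gamma=10$ and three vessels, each using the strategy $\pi(x)=x+1$. The table evaluates (3) at one type profile. In each row the rivals' arrivals are held fixed.

| Vessel | $t_i$ | $s_i$ | $d_i$ | $B_i(t_i,s_{-i})$ | $B_i(s_i,s_{-i})$ |
|---|---|---|---|---|---|
| 1 | 1 | 2 | 0 | 1 | 2 |
| 2 | 3 | 4 | 12 | 12 | 12 |
| 3 | 3.5 | 4.5 | 12 | 12 | 22 |

Vessel 1 gains by hurrying although it overtakes nobody. This is the only kind of gain used in Theorem 4.4. Vessel 2 is indifferent, and vessel 3 gains by overtaking.

The second row shows the difficulty with an argument based on overtaking. Appendix E of [1] needs a rival's *arrival* to fall between the two arrival times being compared, while its footnote shows that a rival's *type* falls there with positive probability. Here $t_3\in(t_2,s_2)$, yet vessel 2 gains nothing, because vessel 3 is also delaying. The same holds at all nearby type profiles, so that step needs a further argument. Our proof avoids it, because a rival with a larger type arrives after $t_i$ under every strategy.

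## 5 Discussion

The proof of Theorem 4.4 never uses the rivals' rationality. In an empty port, a strategy that delays on a set of positive measure has a strictly positive expected loss relative to $\pi_i^*$ against *every* profile of rival strategies. This is why symmetry plays no role.

The proof also locates the effect of information. In an empty port, a vessel can afford to slow down only if it is sure that it does not have the smallest type. Complete information can provide that certainty, whereas a positive prior density denies it to almost every type.

These conclusions depend on the preferences assumed in [1]. If fuel or waiting costs enter utility, Lemma 4.1 still orders berthing times but need not order payoffs. We make no claim about that case, or about the equilibrium selection and empirical analysis in [1].

## 6 Conclusion

In the FCFS game of Kitadai et al., hurrying never hurts, and in an empty port it strictly helps the vessel with the smallest type. Under an almost everywhere positive prior density, these two facts make SFTW the only Bayesian Nash equilibrium up to null sets, with no symmetry assumption.

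## A Proof of Lemma 4.2

*Proof.* Suppose that (a) holds. Then $i$ has exactly $m$ rivals ahead of it at both arrival times, so the outer inequalities in (3) are equalities. Since $s_i>t_i$, the middle one is an equality if and only if (b) holds.

Suppose that (a) fails, say $a_k\in[t_i,s_i]$, and that the two expected berthing times are nevertheless equal. By the proof of Lemma 4.1, every realised berthing time after arrival at $t_i$ is at most $c=\max\{t_i,d_i\}$, and every one after arrival at $s_i$ is at least $c$. Equality of the means forces all of them to equal $c$.

If $i$ arrives at $t_i$ and wins any tie, it has fewer than $k$ rivals ahead. It therefore berths by

$$
\max\{t_i,D_{k-1}\}\le\max\{a_k,D_{k-1}\}=D_k-\gamma .
$$

If it arrives at $s_i$ and loses any tie, it has at least $k$ rivals ahead and berths no earlier than $D_k$. Both outcomes have positive probability, so $D_k\le c\le D_k-\gamma$, a contradiction. ∎

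## B Proof of Theorem 4.3

*Proof.* Call vessel $i$ *late* if $s_i>t_i$. Since $t_i$ is always a best response, Lemma 4.2 shows that $s$ is an equilibrium if and only if every late vessel satisfies (a) and (b). We compare (a) with the condition

$$
t_{i-1}<t_i\quad\text{and}\quad s_i<t_{i+1}, \tag{5}
$$

which says that $[t_i,s_i]$ contains no rival's type.

Assume that every late vessel satisfies (a). Suppose that $i$ is late and that $t_j\in[t_i,s_i]$ for some $j\ne i$. Since $s_j\ge t_j$, condition (a) for $i$ forces $s_j>s_i$. Then $j$ is late and $s_i\in[t_j,s_j]$, which contradicts (a) for $j$. Hence every late vessel satisfies (5).

Conversely, assume that every late vessel satisfies (5). Then $s_j\le t_{j+1}\le s_{j+1}$ for all $j<n$, so arrivals are ordered by label. Let $i$ be late.

- For $j>i$, we have $s_j\ge t_{i+1}>s_i$.
- For $j<i$, either $j$ is late and $s_j<t_{j+1}\le t_i$, or $s_j=t_j\le t_{i-1}<t_i$.

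Thus $i$ satisfies (a). Moreover, the rivals arriving by $t_i$ are exactly $1,\dots,i-1$, with $s_1\le\dots\le s_{i-1}$. Equation (1) then gives $d_i=\theta_i$, so (b) reads $s_i\le\theta_i$.

It follows that all late vessels satisfy (a) and (b) if and only if they all satisfy (4). ∎

## C Proof of Corollary 4.5

*Proof.* The proof of Theorem 4.4 uses $\beta=0$ only to show that $\Delta_i>0$ on $A$. So $\pi^*$ is still an equilibrium, and in any equilibrium $\pi$ we still have $\Delta_i=0$ almost everywhere for every $i$.

Since $t_i$ is always a best response, for almost every $t$ the profile $(\pi_k(t_k))_{k\in N}$ is a Nash equilibrium of the complete information game with types $t$. By Theorem 4.3, applied after sorting the types, no type then lies strictly between $t_i$ and $\pi_i(t_i)$.

Fix $i$ and choose $j\ne i$. We have shown that $\{t\in T^n:t_i<t_j<\pi_i(t_i)\}$ is null. Its section over any $x$ with $\pi_i(x)>x$ has positive measure. By Tonelli's theorem, $\pi_i(x)=x$ for almost every $x$. ∎
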